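# Strong Exponential Lower Bounds and Integrality Gaps for Tree-like Lovász–Schrijver Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitassi and Segerlind proved that tree-like refutations in the semidefinite Lovász–Schrijver system LS₊ can require size $2^{\Omega(n)}$ on $n$ variables. Their size/rank tradeoff cannot certify more than $2^{0.17n}$, while exhaustive search gives refutations of size $2^n$. We show that the exponent of exhaustive search is asymptotically the right one.

For every large $k$ and infinitely many $n$, there is an unsatisfiable $k$-CNF on $n$ variables whose tree-like LS₊ refutations have size at least $2^{(1-\varepsilon_k)n}$, where $\varepsilon_k=O(k^{-1/3}\log k)$. The main tool is a lifting theorem from decision tree depth to tree-like LS₊ size that is asymptotically tight in the exponent as the gadget grows.

We draw two further consequences. For every $\varepsilon>0$ and all sufficiently large $k$, essentially optimal integrality gaps for Max-$k$-SAT and Max-$k$-LIN survive tree-like LS₊ tightenings of size $2^{(1-\varepsilon)n}$. There are also CNFs of width $o(\log n)$ that have resolution refutations of size $n^{1+o(1)}$, yet require LS₊ rank $(1-o(1))n$ and tree-like LS₊ size $2^{(1-o(1))n}$. All the constructions are probabilistic.

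## 1 Introduction

The matrix cuts of Lovász and Schrijver [13] derive a new linear inequality by multiplying old ones by literals, adding squares, and cancelling the quadratic terms. They give three proof systems of increasing strength, LS₀, LS and LS₊. In their tree-like forms these systems already contain backtracking search, and they can also count. For instance, tree-like LS₀ refutes the pigeonhole principle in polynomial size [15, Section 3.2].

Exponential lower bounds for tree-like LS₊ were proved by Kojevnikov and Itsykson [11] for the Tseitin formulas. Pitassi and Segerlind [15] then found a general method: a system on $n$ variables that requires rank $r$ requires tree-size $e^{r^2/9n}$. They deduced lower bounds for random formulas, size-based integrality gaps, and a separation from resolution. Atserias and Hakoniemi [1] extended the tradeoff to sums of squares. Recently Sheshadri [19] proved bounds of the form $2^{n^{\Omega(1)}}$ for DAG-like LS₊.

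Rank never exceeds $n$, so the tradeoff of [15] stops at $e^{n/9}<2^{0.17n}$. This leaves room for matrix cuts to refute every $k$-CNF in size, say, $2^{0.9n}$, no matter how large $k$ is.

For some other systems this has been ruled out by *strong* exponential lower bounds, of the form $2^{(1-\varepsilon)n}$ for every $\varepsilon>0$. Such a bound is often described by saying that the Strong Exponential Time Hypothesis holds for the system, although the statement is unconditional. Pudlák and Impagliazzo [16] proved one for tree-like resolution, and Beck and Impagliazzo [2] for regular resolution. Bonacina and Talebanfard [5] obtained $\varepsilon=\tilde O(k^{-1/3})$ for tree-like resolution on $k$-CNFs. Efremenko and Itsykson [9] treated resolution over parities of bounded depth, and Li and Zhong [12] derandomized their construction. None of these systems is known to simulate tree-like LS₀. To our knowledge, no strong lower bound was known for any of the three tree-like Lovász–Schrijver systems.

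### 1.1 Summary of results

Our first result is a lifting theorem (Theorem 3.1). Take a formula whose falsified clause can be found with $D$ queries and no fewer, and replace each variable by a parity of $\ell$ new variables. Exhaustive search inside the parities gives a tree-like refutation of size $2^{\ell D}$. We prove that every tree-like LS₊ refutation has size at least $2^{(\ell-O(\sqrt{\ell\log\ell}))D}$. The theorem also covers gadgets with larger output alphabets.

Our second result is the strong lower bound (Theorem 5.2). For large $k$ and infinitely many $n$, some $k$-CNF requires tree-like LS₊ size $2^{(1-\varepsilon_k)n}$ with $\varepsilon_k=O(k^{-1/3}\log k)$. Some savings are unavoidable, since every unsatisfiable $k$-CNF has a tree-like resolution refutation of size $2^{(1-\Omega(1/k))n}$ (see [6]).

The same method raises the size in the Max-$k$-SAT and Max-$k$-LIN gaps of [15] from $2^{\beta n}$, for a small $\beta>0$, to $2^{(1-\varepsilon)n}$ (Theorem 5.3). Here $n$ counts the variables of the instance. The gaps in [15] hold for random instances and all $k\ge5$, whereas ours use structured instances and need $k$ to be large in terms of $\varepsilon$.

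Finally, we make the separation from resolution nearly maximal (Theorem 6.1). In terms of the number of variables, the separation in [15] is $2^{\Omega(\sqrt n)}$. We obtain $n^{1+o(1)}$ against $2^{(1-o(1))n}$, using clauses of width $o(\log n)$. These formulas require rank $(1-o(1))n$, so for DAG-like refutations even nearly linear size does not imply any constant-factor saving in rank.

The new ingredient is the random walk of Section 3. The rest adapts known ideas:

- Half-integral points are the standard tool for rank bounds [7]. Parity substitution lifts depth to tree-like resolution size [20] and to cutting planes rank [10].
- Section 4 uses Razborov's substitution with recycled variables [17], together with linear codes in the spirit of [16, 2, 5].
- Li and Zhong [12] used recycling to reduce the number of variables in formulas with short resolution proofs, as we do in Section 6.

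## 2 Matrix-cut proof systems

### 2.1 Cuts and derivations

Logarithms are to base two. A *line* is a real affine function $L$ of $X_1,\dots,X_n$, and it stands for the inequality $L\ge0$. A point $x$ *violates* $L$ if $L(x)<0$. A *literal* is $X_j$ or $1-X_j$. The *axioms* of a CNF are all the literals and, for each clause, the sum of its literals minus one. A $k$-CNF has at most $k$ literals per clause. A mod 2 equation is identified with the clauses on its variables that exclude its violating assignments.

**Definition 2.1.** A *cut* derives $L$ from hypotheses $L_1,L_2,\dots$ if there are reals $\kappa_i\ge0$ and multipliers $\lambda_i$, each a literal or the constant 1, such that
$$L(x)\ \ge\ \sum_i\kappa_i\,\lambda_i(x)\,L_i(x)\qquad\text{for all }x\in\{0,1\}^n.\tag{1}$$

The cuts of LS₊ are the special case in which the difference of the two sides is a sum of squares of affine functions, modulo the polynomials $X_j^2-X_j$. The cuts of LS use no squares. Those of LS₀ must also be valid when $X_iX_j$ and $X_jX_i$ are kept distinct. All our lower bounds hold for the general rule (1), and all our upper bounds hold in LS₀.

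**Definition 2.2.** A *derivation* is a sequence of lines, each an axiom or obtained from earlier lines by a cut. A *refutation* ends with $-1$. The *size* is the number of cuts, and the *rank* is the depth of the underlying graph. A derivation is *tree-like* if each derived line is the hypothesis of at most one term of one cut.

As in [15, Section 3], a tree-like derivation is thus a tree in which each edge is labelled by one multiplier. We do not charge for uses of axioms or for the length of coefficients.

Derivations are closed under restricting variables to 0 or 1. Also, (1) stays true if we delete a hypothesis that is nonnegative on the cube, or replace a hypothesis by a line that is nowhere larger on the cube.

**Lemma 2.3.** (Proof in Appendix) A resolution step is a single LS₀ cut.

### 2.2 Depth and composition

**Definition 2.4.** A *constraint system* $\Phi$ on variables $y_1,\dots,y_m$ over a finite alphabet $\Sigma$ is a set of forbidden partial assignments. A partial assignment *falsifies* $\Phi$ if it extends a forbidden one. If every total assignment falsifies $\Phi$, the *depth* of $\Phi$ is the least depth of a $|\Sigma|$-ary decision tree in which the answers on every branch falsify $\Phi$.

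A CNF is a constraint system over $\{0,1\}$. Suppose that $\Phi$ has depth at least $D$. Let $\mathcal H$ be the set of partial assignments $\alpha$ after which at least $D-|\alpha|$ further queries are needed. Then $\emptyset\in\mathcal H$. Moreover, if $\alpha\in\mathcal H$ and $|\alpha|<D$, then $\alpha$ does not falsify $\Phi$, and every unassigned variable has a value that extends $\alpha$ to a member of $\mathcal H$. We call $\mathcal H$ a *$D$-strategy*.

**Definition 2.5.** Let $c\ge2$. A gadget $g:\{0,1\}^\ell\to\Sigma$ is *$c$-centered* if, for every $c$-dimensional subcube $Q$ and every $\sigma\in\Sigma$, the center of $Q$ lies in the convex hull of $Q\cap g^{-1}(\sigma)$.

The CNF $\Phi\circ g$ has a *block* of $\ell$ Boolean variables for each variable of $\Phi$. For each forbidden $\beta$, and each assignment to the blocks in the domain of $\beta$ that $g$ maps to $\beta$, it has the clause excluding that assignment.

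Parity is 2-centered, because the points of a square with a given parity form a diagonal.

**Lemma 2.6.** (Proof in Appendix) If $c=2s+\lceil\log\ell\rceil+3\le\ell$, there is a $c$-centered gadget $g:\{0,1\}^\ell\to\mathbb F_2^s$.

## 3 Tree-size versus depth

**Theorem 3.1.** Let $\Phi$ be an unsatisfiable constraint system of depth $D\ge1$, and let $g$ be a $c$-centered gadget on $\ell\ge2c+2$ bits. Every tree-like refutation of $\Phi\circ g$ has size at least
$$2^{(\ell-6\sqrt{c\ell\log\ell})\,D},$$
and every refutation has rank at least $(\ell-c)D$. Conversely, $\Phi\circ g$ has a tree-like LS₀ refutation of size less than $2^{\ell D}$.

For the upper bound, follow an optimal decision tree for $\Phi$, read a whole block for each query, and apply Lemma 2.3.

We first explain the idea of the size lower bound. Against tree-like resolution, an adversary answers queries by coin flips until only $c$ bits of a block remain. It uses these bits to give the block the value that a strategy recommends. Both outcomes of every flip must occur in the tree, so the tree is large.

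Against cuts, the natural adversary holds a half-integral point that violates the current line. It can always round a coordinate and move to a violated hypothesis. However, the derivation decides which way the coordinate is rounded, and the other value need not occur in the tree. A long path therefore forces no branching, as the example in [15, Theorem 3.7] shows. We could instead flip the coins in advance and leave only a few halves in each block. But then the derivation only has to lift on those few coordinates.

Our adversary flips the coins in advance and replaces each half as soon as it is used. Linearity makes this possible. A line has a minimizing Boolean point, and any coordinate that disagrees with this point can be reset to $1/2$ without increasing the line. If a block has many such coordinates, we reset a random one, which a fixed path is unlikely to guess. If it has few, the line itself spells out almost all of the block.

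For the rest of this section, fix $\Phi$, $g$ and a $D$-strategy $\mathcal H$.

### 3.1 Positions

Let $x\in\{0,\frac12,1\}^{m\ell}$. A block is *open* if it has at least $c$ halves, *tight* if it has exactly $c$, and *closed* if it has none. Applying $g$ to the closed blocks gives a partial assignment $\alpha(x)$ to the variables of $\Phi$. We call $x$ a *position* if every block is open or closed, $\alpha(x)\in\mathcal H$, and $|\alpha(x)|<D$.

**Lemma 3.2.** A position violates no axiom of $\Phi\circ g$.

*Proof.* Literals are nonnegative at $x$. A clause that involves an open block contains two literals of value $1/2$. A clause that involves only closed blocks contains a true literal, since $\alpha(x)$ does not falsify $\Phi$. ∎

**Lemma 3.3.** Let $L$ be derived by the cut (1), and let $x$ be a position that violates $L$. There are an index $i$ and a point $x'$ that violates $L_i$, such that one of the following holds.

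- **(a)** $\lambda_i(x)=1$ and $x'=x$.
- **(b)** $\lambda_i$ is a literal of value $1/2$ in a block with more than $c$ halves, and $x'$ is obtained by making this literal true.
- **(c)** $\lambda_i$ is a literal of value $1/2$ in a tight block, and $x'$ is obtained by rounding all the halves of that block, so that $\lambda_i(x')=1$ and $\alpha(x')\in\mathcal H$.

*Proof.* We round $x$ to a random Boolean point $\tilde x$, independently in different blocks. In a block that is not tight, round each half by a fair coin. For a tight block $B$, choose $\sigma_B$ so that $\alpha(x)\cup\{y_B=\sigma_B\}\in\mathcal H$. Since $g$ is $c$-centered, the halves of $B$ can be rounded without bias in such a way that $g$ always takes the value $\sigma_B$.

Thus $\mathbb E\tilde x=x$, and (1) gives
$$0>L(x)=\mathbb E\,L(\tilde x)\ge\sum_i\kappa_i\,\mathbb E[\lambda_i(\tilde x)L_i(\tilde x)].$$
Hence, for some $i$, the event $\lambda_i(\tilde x)=1$ has positive probability and $L_i$ is violated by $\bar x=\mathbb E[\tilde x\mid\lambda_i(\tilde x)=1]$.

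If $\lambda_i(x)=1$, then $\bar x=x$. Otherwise $\lambda_i(x)=1/2$, and the conditioning affects only the block $B$ of this literal. If $B$ is not tight, then $\bar x$ is the point in (b). If $B$ is tight, then $\bar x$ is a convex combination of points as in (c), and one of them violates $L_i$. ∎

The rank bound in Theorem 3.1 now follows in the usual way. Start at the last line with the all-halves point, and apply Lemma 3.3 repeatedly. By Lemma 3.2, we reach no axiom while fewer than $D$ blocks are closed. Closing a block takes more than $\ell-c$ steps.

### 3.2 A random walk that renews its halves

Fix a tree-like refutation. Put $f=c+1$, and let $\tau\ge1$ be an integer to be chosen later. For each node $v$, fix a Boolean point $x^v$ that minimizes its line $L_v$. A block is *fresh* if it has exactly $f$ halves.

The walk starts at the root. Each block independently receives a content chosen uniformly from the $\binom\ell f2^{\ell-f}$ fresh ones. A coordinate is *locked* once its variable has appeared on an edge of the walk. One step is as follows.

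1. Apply Lemma 3.3, breaking ties by a fixed rule. Move to the child $v$ and the point $x'$ that it provides.
2. If case (b) occurred, in block $B$, let $Q$ be the set of unlocked coordinates $j$ of $B$ with $x'_j=1-x^v_j$.
   - If $|Q|\ge\tau$, reset a uniformly random coordinate of $Q$ to $1/2$. The block is fresh again.
   - If $|Q|<\tau$, the block *retires* and remains tight.
3. Stop if $D$ blocks have retired.

A block is fresh until it retires. After that it can change only by being closed in case (c). Locked coordinates are Boolean and never change.

**Lemma 3.4.** The walk always stops, and it stops at a line derived by a cut.

*Proof.* Resetting a coordinate of $Q$ moves it towards $x^v$, which does not increase $L_v$. So the current point always violates the current line.

Every closed block has retired. Before the walk stops, fewer than $D$ blocks have retired, and when it stops, the block that has just retired is still tight. So fewer than $D$ blocks are ever closed, and the current point is always a position. By Lemma 3.2 the walk never visits an axiom. Since the tree is finite, it must stop. ∎

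### 3.3 No node is a likely endpoint

Fix a node $w$ and the path from the root to $w$. The walk's choice of child depends on all the blocks at once. To separate the blocks, we run each of them along this fixed path.

The *solo process* of a block $B$ starts from a uniformly random fresh content and reads the edges of the path in order. It ignores edges whose label is not a literal of $B$. On an edge that has a literal $\lambda$ of $B$ and leads to the node $v$, it acts as follows.

- If $\lambda$ has value 0, the process *fails*.
- If $\lambda$ has value 1, the content is unchanged.
- If $\lambda$ has value $1/2$, the process makes $\lambda$ true and carries out step 2 of the walk. The locked coordinates are those seen on the path up to and including this edge.

The process ends if it fails or retires.

**Lemma 3.5.** A solo process retires with probability at most
$$p=f\,2^{f-\ell}\,\ell^{\tau}e^{f\ell/\tau}.$$

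*Proof.* List the distinct coordinates $j_1,j_2,\dots$ of $B$ that occur on the path, in order of first occurrence. There are at most $\ell$. Call the first occurrence of $j_i$ *stage $i$*. A later occurrence of $j_i$ finds a Boolean value, so it either changes nothing or causes failure.

Let $M_i$ be the maximum, over contents $\xi$, of the probability that the process is still running just after stage $i$ and has content $\xi$. Initially
$$M_0=\left(\tbinom\ell f2^{\ell-f}\right)^{-1}.$$

Suppose that stage $i$ leads to the node $v$. It can produce a given fresh content $\xi$ in two ways. In the first, the content was already $\xi$. In the second, $j_i$ was a half and some coordinate $j$ was reset. Then $j$ is one of the $f$ halves of $\xi$, and its previous value was $1-x^v_j$. So $j$ determines the previous content, and from that content $j$ is selected with probability at most $1/\tau$. Therefore $M_i\le(1+f/\tau)M_{i-1}$, and every $M_i$ is at most $e^{f\ell/\tau}M_0$.

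Next we count the contents from which the process can retire at stage $i$. The path dictates the values of $j_1,\dots,j_{i-1}$. The coordinate $j_i$ is a half, and there are at most $\binom{\ell-1}{f-1}$ ways to place the other halves. The remaining coordinates are Boolean and agree with $x^v$ in all but fewer than $\tau$ places. This leaves at most $\sum_{a<\tau}\binom\ell a\le\ell^\tau$ possibilities for them.

Summing over the stages, the probability of retiring is at most
$$\ell\binom{\ell-1}{f-1}\ell^\tau e^{f\ell/\tau}M_0.$$
This equals $p$, because $\ell\binom{\ell-1}{f-1}=f\binom\ell f$. ∎

**Lemma 3.6.** The walk stops at $w$ with probability at most $(4p)^D$.

*Proof.* Give each block its own independent randomness. This consists of its initial content and, for each node, a random ordering of its coordinates. A reset at that node selects the first element of $Q$ in the ordering. Use the same randomness for the walk and for the solo processes. The solo processes are then mutually independent.

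Suppose that the walk stops at $w$. Then it has followed the fixed path, and a fresh block changes only on edges that carry one of its own literals. By induction along the path, each solo process agrees with the corresponding block of the walk until that block retires. Hence no solo process fails, and exactly $D$ of them retire.

Let $h$ be the number of blocks that have a literal on the path. No other block can retire. Each of these $h$ processes fails at its first stage with probability $(\ell-f)/2\ell\ge1/4$. By independence and Lemma 3.5, the probability of stopping at $w$ is at most
$$\binom hD p^D\left(\tfrac34\right)^{h-D}=(4p)^D\binom hD\left(\tfrac14\right)^D\left(\tfrac34\right)^{h-D}\le(4p)^D.\qquad∎$$

*Proof (of the size bound in Theorem 3.1).* By Lemmas 3.4 and 3.6, the refutation has at least $(4p)^{-D}$ cuts. Put $R=\sqrt{f\ell\log\ell}$ and $\tau=\lceil R/\log\ell\rceil$. Since $3\le f\le\ell/2$, we have $f\le R/2$ and $\log\ell\le0.6R$. Thus
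$$\ell+\log(4p)=(2+\log f+f)+\tau\log\ell+\frac{f\ell}{\tau}\log e\ \le\ 1.5R+1.6R+1.45R.$$
As $f\le3c/2$, this is at most $6\sqrt{c\ell\log\ell}$. ∎

## 4 Obtaining nearly full depth

To reach size $2^{(1-\varepsilon)n}$ from Theorem 3.1, we need a system whose depth is almost its number of variables. We obtain one by substituting overlapping linear forms into any formula of large depth.

Let $y_1,\dots,y_m$ range over $\mathbb F_2^s$, and let $A_1,\dots,A_N$ be $\mathbb F_2$-valued linear forms in these variables. For $u\in\mathbb F_2^N$, write $|u|$ for its Hamming weight and put $A_u=\sum_iu_iA_i$. For $U\subseteq[m]$, define the subspace
$$R_U=\{u:\ A_u\text{ depends only on the variables indexed by }U\}.$$

The parameters are as follows. Let $K\ge2$ be a power of two, let $s,d$ be positive integers with $sd=\log K+4$, and let $r\ge1$ be an integer with $3\cdot4^dr\le N$. Put
$$\theta_t=4^tr\quad(t\in[d]),\qquad\Lambda=\lceil\log(N/r)\rceil,\qquad m=3K\Lambda\theta_d,\qquad\Delta=sd\,m/r.$$
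We say that level $t$ is *clear* for $U$ if $R_U$ contains no vector with weight in $(\theta_t,2\theta_t]$.

**Lemma 4.1.** (Proof in Appendix) There are forms $A_1,\dots,A_N$, each depending on at most $\Delta$ variables, such that every $U$ with $|U|\le(1-1/K)m$ has a clear level.

Let $F$ be a CNF or a system of three-variable mod 2 equations, on the variables $Z_1,\dots,Z_N$. Given $\gamma\in\mathbb F_2^N$, substitute $A_i(y)+\gamma_i$ for $Z_i$. This gives a constraint system $F[A+\gamma]$.

- For a clause, take all the variables on which the forms of its literals depend. Forbid each assignment to them that makes the clause false.
- For an equation, take the variables on which the substituted equation depends. Forbid each assignment to them that violates it.

**Lemma 4.2.** If $F$ is unsatisfiable and has depth at least $3\theta_d$, then for some $\gamma$ the system $F[A+\gamma]$ is unsatisfiable and has depth greater than $(1-1/K)m$.

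*Proof.* Unsatisfiability is inherited from $F$. We describe an adversary that answers any $(1-1/K)m$ queries without falsifying the system.

Let $U$ be the set of variables queried so far, and let $t(U)$ be its highest clear level. This level cannot increase as $U$ grows. Define
$$W_U=\{u\in R_U:\ |u|\le\theta_{t(U)}\}.$$
Because the level is clear, $W_U$ is closed under addition. Let $I_U$ be the union of the supports of its vectors. A random vector of $W_U$ has expected weight $|I_U|/2$, so $|I_U|\le2\theta_{t(U)}$.

The adversary keeps an assignment $\alpha$ in a $3\theta_d$-strategy for $F$. Each time $U$ grows, it extends $\alpha$ to cover $I_U$. While the level stays the same, the sets $I_U$ increase. Hence $\alpha$ never assigns more than $\sum_t2\theta_t<3\theta_d$ variables. So the extensions are possible, and $\alpha$ never falsifies $F$.

The adversary also maintains the invariant
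$$A_u(y)=\langle u,\alpha+\gamma\rangle\qquad\text{for all }u\in W_U.\tag{2}$$
Initially $\alpha$ is defined on $I_\emptyset$. Let $\gamma$ equal $\alpha$ on this set and zero elsewhere. Then (2) holds, since $A_u=0$ for $u\in W_\emptyset$.

Suppose that $y_B$ is queried. Put $U'=U\cup\{B\}$ and extend $\alpha$ to $I_{U'}$. For $u\in W_{U'}$, write $A_u(y)=A'_u(y)+\langle a_u,y_B\rangle$, where $A'_u$ involves only $U$. Consider the linear functional
$$\varphi(u)=\langle u,\alpha+\gamma\rangle+A'_u(y)$$
on $W_{U'}$. If $a_u=0$, then $u\in R_U$ and $|u|\le\theta_{t(U')}\le\theta_{t(U)}$. In that case $u\in W_U$, and $\varphi(u)=0$ by (2). Therefore $\varphi$ factors through the linear map $u\mapsto a_u$. So some $y_B\in\mathbb F_2^s$ satisfies $\langle a_u,y_B\rangle=\varphi(u)$ for all $u\in W_{U'}$. This answer preserves (2).

Finally, suppose that the answers falsify a substituted clause. Then the unit vector of each of its variables lies in $W_U$, so by (2) $\alpha$ falsifies the original clause. Suppose instead that they violate a substituted equation. Then its coefficient vector, which has weight $3\le\theta_1$, lies in $W_U$, so $\alpha$ violates the original equation. Both cases are impossible. ∎

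We now compose with a gadget.

**Theorem 4.3.** Let $K\ge2$ be a power of two. Let $F$ be an unsatisfiable 3-CNF, or an unsatisfiable system of three-variable mod 2 equations, with $N$ variables and depth at least $D_0\ge768K^2$. One can substitute for each variable of $F$ a function of at most $q$ out of $n\ge D_0$ new Boolean variables, so that the resulting CNF $G$ requires tree-size $2^{(1-2/K)n}$ and rank $(1-2/K)n$. This can be done in either of two ways:

1. with $q=O(K^3\log^3K\cdot\log(2N/D_0))$;
2. with $q=O(K^5\log^2K\cdot\log(KN/D_0))$ and with functions that are affine over $\mathbb F_2$. In this case, if $F$ is a system of equations, then $G$ is the substituted system of equations.

*Proof.* Take $(s,d)=(\log K+4,\,1)$ in the first case and $(s,d)=(1,\,\log K+4)$ in the second. Put $r=\lfloor D_0/(3\cdot4^d)\rfloor\ge1$. Then
$$m\ge D_0,\qquad\Lambda=O(d+\log(N/D_0)),\qquad\Delta=3sd\,4^dK\Lambda.$$
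Lemma 4.2 gives a system $\Phi=F[A+\gamma]$ of depth greater than $(1-1/K)m$.

Let $C$ be a large absolute integer constant. In the first case, take $\ell=CK^2\log^2K$ and the gadget $g$ of Lemma 2.6. In the second, take $\ell=CK^2\log K$ and let $g$ be parity. In both cases $\ell\ge2c+2$ and
$$c\le6\sqrt{c\ell\log\ell}\le\ell/K.$$
Put $G=\Phi\circ g$, $n=m\ell$ and $q=\Delta\ell$. By Theorem 3.1, the rank and the logarithm of the tree-size are both at least $(1-1/K)^2n\ge(1-2/K)n$. ∎

## 5 Tree-size lower bounds and integrality gaps

Our starting formulas are the usual expanding linear systems.

**Fact 5.1.** ([18, 4]) For every $\eta\in(0,1/2)$ there is $\delta>0$ with the following property. For all large $N$ there is a system of $O_\eta(N)$ three-variable mod 2 equations on $N$ variables that has depth at least $\delta N$, and of which no assignment satisfies more than a $1/2+\eta$ fraction.

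Indeed, the systems of [18], quoted in [15, Lemma C.7], have this satisfiability bound and constant boundary expansion on sets of up to $\Omega(N)$ equations. They therefore require resolution width $\Omega(N)$ by [4]. A decision tree of depth $D$ gives a resolution refutation of width at most $\max(D,3)$.

**Theorem 5.2.** For every sufficiently large $k$ and infinitely many $n$, there is an unsatisfiable $k$-CNF with $n$ variables and $O_k(n)$ clauses all of whose tree-like LS₊ refutations have size at least $2^{(1-\varepsilon_k)n}$, where
$$\varepsilon_k=O(k^{-1/3}\log k).$$
With $\varepsilon_k=O(k^{-1/5}\log k)$ instead, the formula can be taken to be a system of mod 2 equations.

*Proof.* Apply Theorem 4.3 to the systems of Fact 5.1 with $\eta=1/4$, so that $N/D_0=O(1)$. The resulting clauses have width at most $3q$. This is $O(K^3\log^3K)$ in the first case and $O(K^5\log^3K)$ in the second. Choose $K$ to be the largest power of two for which this bound is at most $k$, and put $\varepsilon_k=2/K$. Each of the $O(N)=O(n)$ equations contributes at most $2^k$ clauses. ∎

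**Max-$k$-SAT and Max-$k$-LIN.** The linear programs have the variables $X_1,\dots,X_n$ of the instance and one variable $Y_e$ for each constraint, all in $[0,1]$. They maximize $\sum_eY_e$. For a clause $e$, the sum of its literals must be at least $Y_e$. For an equation $\sum_{j\in J}X_j\equiv b$, the program contains, as in [15], the clauses of $Y_e+\sum_{j\in J}X_j\equiv b+1\pmod 2$.

A *tree-like tightening of size $S$* adds all the lines of a collection of tree-like derivations from these constraints, with $S$ cuts in total. The cuts may lift on both kinds of variables. The *integrality gap* is the optimum of the tightened program divided by the true optimum.

**Theorem 5.3.** For every $\varepsilon\in(0,1)$ there is $k_0$ such that, for every $k\ge k_0$ and infinitely many $n$, the following instances on $n$ variables exist.

1. A Max-$k$-LIN instance, with at most $k$ variables per equation, on which every tree-like LS₊ tightening of size at most $2^{(1-\varepsilon)n}$ has integrality gap at least $2-\varepsilon$.
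2. A Max-$k$-SAT instance, with exactly $k$ variables per clause and repeated clauses allowed, on which every such tightening has integrality gap at least $1/(1-(1-\varepsilon)2^{-k})$.

A random assignment shows that the gaps cannot exceed $2$ and $1/(1-2^{-k})$, respectively.

*Proof.* Take $\eta=\varepsilon/4$ in Fact 5.1 and a power of two $K\ge4/\varepsilon$. The second case of Theorem 4.3 gives a system $G$ of $M$ equations that requires tree-size $2^{(1-\varepsilon/2)n}$. Each equation has at most $k_0=3q$ variables, and $k_0$ depends only on $\varepsilon$.

An assignment to the new variables induces an assignment to the old ones that satisfies the same equations. So at most $(1/2+\eta)M$ equations of $G$ hold at once. No equation of $G$ is $0\equiv1$, since $G$ has no short refutation. The system $G$ is our Max-$k$-LIN instance.

For Max-$k$-SAT, enlarge the variable set of each equation to exactly $k$ variables. List the clauses on this set that exclude the assignments violating the equation. There are at most $2^{k-1}M$ clauses, and an assignment falsifies one of them for each equation that it violates. It therefore falsifies at least a $(1-2\eta)2^{-k}$ fraction of the clauses.

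It remains to show that, for both instances, the tightened program has a feasible point with all $Y_e=1$. Suppose that a tightening of size $S$ has none, and restrict every $Y_e$ to 1. The restricted lines have no common solution in $\mathbb R^n$. By Helly's theorem and Farkas' lemma, $-1$ is a nonnegative combination of at most $n+1$ of them. Taking a separate copy of the derivation of each gives a tree-like refutation with at most $(n+1)S+1$ cuts.

Each leaf of this refutation is either nonnegative on the cube or pointwise at least an axiom of $G$. Deleting or replacing the leaves gives a refutation of $G$. Hence $(n+1)S+1\ge2^{(1-\varepsilon/2)n}$, which is false when $S\le2^{(1-\varepsilon)n}$ and $n$ is large. The stated gaps follow, using $1/(1/2+\eta)\ge2-\varepsilon$ and $2\eta\le\varepsilon$. ∎

## 6 Separations between proof systems

Consider a directed acyclic graph with one sink and in-degree at most two. Its *pebbling formula* is a 3-CNF with a variable $Z_v$ for each vertex. It states that each vertex is true if all its predecessors are true, and that the sink is false. Ben-Sasson, Impagliazzo and Wigderson [3] used such formulas to separate tree-like from general resolution.

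There are such graphs on $N$ vertices with pebbling number $\Omega(N/\log N)$ [14]. The depth of the pebbling formula equals the reversible pebbling number of the graph [8], which is at least the ordinary pebbling number. So these formulas have depth $\Omega(N/\log N)$.

**Theorem 6.1.** For infinitely many $n$ there is a CNF $G$ with $n$ variables and $n^{1+o(1)}$ clauses, each of width $o(\log n)$, such that:

1. $G$ has a resolution refutation, and hence a DAG-like LS₀ refutation, of size $n^{1+o(1)}$;
2. every tree-like LS₊ refutation of $G$ has size at least $2^{(1-o(1))n}$;
3. every LS₊ refutation of $G$ has rank at least $(1-o(1))n$.

*Proof.* Apply the first case of Theorem 4.3 to these pebbling formulas, with $D_0=\Omega(N/\log N)$ and with $K$ the largest power of two that is at most $(\log N)^{1/4}$. This gives parts 2 and 3. Since $n\ge D_0$, we have $N\le n^{1+o(1)}$. Also
$$q=O(K^3\log^3K\cdot\log\log N)=o(\log n).$$
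So $G$ has at most $(N+1)2^{3q}=n^{1+o(1)}$ clauses, each of width at most $3q$.

Let $\phi_v$ be the function substituted for $Z_v$. Let $\mathcal C_v$ be the set of at most $2^q$ clauses on its variables that express $\phi_v=1$. In topological order, we derive a subclause of every member of $\mathcal C_v$.

Each member is implied by the clauses already derived for the predecessors of $v$, together with the clauses of $G$ that come from the axiom for $v$. These involve at most $3q$ variables in total, so $2^{3q}$ resolution steps suffice for each member. At the sink, the derived clauses contradict those of $G$ on at most $q$ variables. The total size is $O(N2^{4q})=n^{1+o(1)}$, and Lemma 2.3 translates the refutation into LS₀. ∎

Several questions remain. The optimal savings $\varepsilon_k$ for tree-like LS₊ lie between $\Omega(1/k)$ and $O(k^{-1/3}\log k)$, and we do not determine them. Our argument uses the block structure of the formulas, so it does not cover random $k$-CNFs. It also needs a linear inequality at every node of a tree, so it gives no strong size bound for static or DAG-like proofs.

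## A Proofs from Section 2

*Proof (of Lemma 2.3).* Suppose that $C\vee X$ and $C'\vee\neg X$ are resolved. Multiply the line of the first clause by $1-X$ and the line of the second by $X$. Add $X\lambda$ for each literal $\lambda\in C\setminus C'$, and $(1-X)\lambda$ for each $\lambda\in C'\setminus C$. The sum is the line of $C\vee C'$ plus $2X(1-X)$. Every multiplier is a literal of $X$, so no product has to be reordered. ∎

*Proof (of Lemma 2.6).* Choose $g$ uniformly at random, and fix a $c$-dimensional subcube $Q$ and a value $\sigma$. It suffices that $g$ map both points of some antipodal pair of $Q$ to $\sigma$. There are $2^{c-1}\ge4\ell\cdot4^s$ disjoint pairs, and each works with probability $4^{-s}$. So all of them fail with probability at most $e^{-4\ell}$. There are at most $3^\ell2^s\le6^\ell$ choices of $Q$ and $\sigma$, and $6e^{-4}<1$. ∎

## B Proofs from Section 4

*Proof (of Lemma 4.1).* Let each $A_i$ be a sum of $\Delta$ terms $\langle a,y_B\rangle$, where all the indices $B\in[m]$ and vectors $a\in\mathbb F_2^s$ are independent and uniform. Put $h=m/K=3\Lambda\theta_d$.

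If the conclusion fails, there are a set $H\subseteq[m]$ of size $h$ and vectors $u_1,\dots,u_d$ with $\theta_t<|u_t|\le2\theta_t$, such that no $A_{u_t}$ depends on a variable indexed by $H$. Fix $H$ and these vectors, and call this event $\mathcal E$. A nontrivial combination of the vectors whose highest index is $t$ has weight greater than
$$\theta_t-2\sum_{t'<t}\theta_{t'}\ \ge\ \theta_t/3\ >\ r.\tag{3}$$

Let $a_{t,B}\in\mathbb F_2^s$ be the coefficient vector of $y_B$ in $A_{u_t}$. Choose independent uniform vectors $\chi_{t,B}\in\mathbb F_2^s$ for $t\in[d]$ and $B\in H$. The indicator of $\mathcal E$ is
$$\mathbb E_\chi\,(-1)^{\sum_{t\in[d],\,B\in H}\langle\chi_{t,B},\,a_{t,B}\rangle}.$$

Put $\psi_{i,B}=\sum_t(u_t)_i\,\chi_{t,B}$ for $B\in H$, and $\psi_{i,B}=0$ for $B\notin H$. A term $\langle a,y_B\rangle$ of $A_i$ contributes the factor $(-1)^{\langle\psi_{i,B},a\rangle}$. The expectation of this factor over $B$ and $a$ is $1-n_i/m$, where $n_i$ is the number of $B$ with $\psi_{i,B}\ne0$. Hence
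$$\Pr[\mathcal E]=\mathbb E_\chi\prod_{i=1}^N\Bigl(1-\frac{n_i}m\Bigr)^{\Delta}\ \le\ \prod_{B\in H}\mathbb E_\chi\exp\Bigl(-\frac\Delta m\,\bigl|\{i:\psi_{i,B}\ne0\}\bigr|\Bigr).$$

Fix $B\in H$. With probability $2^{-sd}$, all the vectors $\chi_{t,B}$ vanish. Otherwise, in at least one of the $s$ coordinates, $(\psi_{i,B})_{i\in[N]}$ is a nontrivial combination of $u_1,\dots,u_d$. By (3), more than $r$ of the $\psi_{i,B}$ are then nonzero. Since $\Delta r/m=sd$, each factor above is at most $2^{-sd}+e^{-sd}\le1/(8K)$.

There are at most $(eK)^h$ choices of $H$. The number of choices of the vectors is at most
$$\prod_{t=1}^d\Bigl(\frac{eN}{2\theta_t}\Bigr)^{2\theta_t}\le(N/r)^{3\theta_d}\le2^h.$$
So the conclusion fails with probability at most $\bigl(2eK/(8K)\bigr)^h=(e/4)^h<1$. ∎
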